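# A Logarithmic Loss per Resource: Dynamic Pricing on Arbitrary Networks with Smooth Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm prices products that draw on $m$ perishable resources. Demand is Poisson with a known price-dependent intensity, and at most $T$ sales can be expected. We ask how much revenue the randomness of demand must cost, relative to the deterministic upper bound of Gallego and van Ryzin. For stationary demand whose revenue function has curvature at most $\beta$, a condition met by linear, exponential and multinomial logit models, we give a policy that loses at most $66\beta m[1+\log(1+T/m)]$. The bound holds for every nonnegative consumption matrix, every stock vector and any number of products. It needs no nondegeneracy assumption, and its order cannot be improved. Given a solver for the static pricing problem, the policy can be implemented in randomized polynomial time at an extra loss of $\beta$. Under two-sided curvature bounds, we also determine the optimal loss of each individual network, up to the ratio of those bounds, by a static formula. This formula allows any number of seasons with different demand, and it extends the logarithmic bound on the optimal loss to that case. Finally, we treat convex capacity regions and online linear programs with a known distribution whose rewards have hazard rates bounded below.

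*(Dynamic Pricing; Network Revenue Management; Intensity Control; Bid Prices; Regret; Log-Concavity)*

## 1. Introduction and Motivation

A firm holds fixed stocks of several resources that expire at a deadline. It sells products that consume them and may revise its prices as sales come in. Gallego and van Ryzin (1994) studied this problem for one resource. They showed that replacing demand by its mean gives an upper bound on revenue, and that a fixed price misses this bound by a fraction of at most the order of one over the square root of the sales volume. They also solved the problem exactly for exponential demand.

Behind these results lies a basic question: how much must random fluctuations cost a firm that responds to them as well as it can? We call the difference between the deterministic bound and the expected revenue of a policy its *loss*.

For a fixed network with sufficiently regular demand, the optimal loss is now known to grow logarithmically as stocks and demand are scaled up. An airline, however, has thousands of flight legs, many more itineraries, and only a hundred or so seats per leg. It is the network that is large. Some constraints are nearly redundant, some are barely binding, and many products are rarely sold. A bound whose constant depends on these features cannot tell us whether interactions among resources magnify the cost of uncertainty.

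We give two answers, both for known demand.

(1) *No network is harder, beyond a constant factor, than $m$ separate single-resource problems.* Suppose demand is stationary and its revenue function has curvature at most $\beta$, in the sense of §2.3. For exponential demand, $\beta$ is the optimal markup. An explicit policy then loses $O(\beta m\log(2+T/m))$, where $T$ bounds the expected number of sales. The constant is absolute, and separate copies of the exponential problem attain this order. The policy replaces the minimum in the deterministic dual problem by an integral over all bid prices.

(2) *The optimal loss is determined by how often the deterministic prices happen to work out.* Imagine posting those prices without regard to stock. Let $P(\varepsilon)$ be the probability that the resulting demand fits within the stock and leaves unused capacity worth at most $\varepsilon$ at the shadow prices. Suppose the curvature of revenue lies within constant factors of some $\theta$. Then the optimal loss is of the order of
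$$\min_{\varepsilon\ge0}\{\varepsilon+\theta\log(1/P(\varepsilon))\},$$
up to an additive $O(\theta)$. This holds for any number of resources and any number of demand seasons. In particular, the order of the seasons affects the loss only by a constant factor.

These results have limits. The constant 66 is too large for the bound to serve as a numerical estimate. Some smoothness is necessary, since a finite price menu can force a square-root loss. Our polynomial-time implementation covers the policy in (1), but not the policy used to prove (2).

### 1.1. Literature Review

Gallego and van Ryzin (1997) extended the deterministic bound to networks, and Atar and Reiman (2012) analyzed the problem at the diffusion scale. Jasin (2014) obtained logarithmic loss when the deterministic solution is interior; see also Chen, Jasin and Duenyas (2016) and the survey of Balseiro, Besbes and Pizarro (2024). Wang and Wang (2022) proved that, under nondegeneracy, re-solving is within a constant of the optimal policy, although the loss itself grows logarithmically. Ao, Jiang and Simchi-Levi (2025) obtained logarithmic loss for linear demand without nondegeneracy. The constants in these results depend on the network, through the number of products, the conditioning of the problem or its distance from degeneracy. We know of no earlier logarithmic bound that is uniform over networks and optimal in $m$.

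A parallel literature concerns accept-or-reject decisions. For continuous rewards, logarithmic or nearly logarithmic regret was obtained by Lueker (1998), Li and Ye (2022), Ma et al. (2022), Bray (2025) and Jiang, Ma and Zhang (2025). With several resources, the $O(\log T)$ bounds use nondegeneracy or second-order growth conditions. Several of these papers also learn the distribution, which we do not. Chen and Wang (2025) removed both conditions, allowed general bounded consumption, and obtained $O(\log^2T)$ regret against the hindsight optimum. When reward densities are bounded below on intervals starting at zero, §5.2 improves this to $O(m\log(2+T/m))$ with a different policy. Less regular distributions are studied by Besbes, Kanoria and Kumar (2025) and Zhang (2026). For finitely many fares, Li, Wang and Zhang (2026) review and extend the constant-regret results, whose constants can be exponential in $m$.

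Our tools have several sources. Bounding regret through an approximate solution of the Bellman equation is standard; see Vera, Banerjee and Gurvich (2021). Our integral resembles the continuous exponential weights of Cover (1991) and Hazan, Agarwal and Kale (2007), and the entropic barrier of Bubeck and Eldan (2015). The logarithmic transformation in §4 is classical (Fleming 1978, Todorov 2009) and underlies the exponential solution of Gallego and van Ryzin. The main new step is Lemma 3, which bounds the whole Bellman error by a single Jensen gap.

### 1.2. Overview and Outline

Section 2 gives the model and the curvature conditions. Section 3 defines the policy and proves the uniform bound and its tightness. Section 4 derives the static formula and its consequences. Section 5 contains two extensions, and §6 concludes. Proofs not given in the text are in the appendix.

## 2. Assumptions, Formulation and Preliminaries

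### 2.1. Modeling Assumptions

There are $m$ resources, with stocks $c\in\mathbb R^m$, $c>0$, and $n$ products. Vector inequalities are componentwise. A sale of product $j$ consumes a nonzero vector $a_j\in\mathbb R^m_+$, and $A$ is the matrix with these columns. Nothing else is assumed about $A$ or $c$.

As usual, the firm chooses demand rates and the market determines the corresponding prices. The set $\Lambda\subset\mathbb R^n_+$ of allowable rate vectors is compact and convex. Rates can always be lowered: if $\lambda\in\Lambda$ and $0\le\lambda'\le\lambda$, then $\lambda'\in\Lambda$. The revenue rate $r(\lambda)$ is continuous and concave, with $r(0)=0$. It need not be separable across products. For a horizon of length $t$, let
$$r^*=\max_{\lambda\in\Lambda}r(\lambda),\qquad T=t\max_{\lambda\in\Lambda}\sum_j\lambda_j .$$

### 2.2. Formulation

A policy $u$ selects non-anticipating intensities $\lambda_s\in\Lambda$ for the vector $N_s$ of cumulative sales. The remaining stock is $x_s=c-AN_s$, and a product must have rate zero whenever it does not fit in that stock. Let
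$$J_u=E\int_0^t r(\lambda_s)\,ds,\qquad J^*=\sup_uJ_u,\qquad J^D=\max\{t\,r(\lambda):\lambda\in\Lambda,\ tA\lambda\le c\}.$$

For a vector of unit costs $y\in[0,\infty]^n$, the best profit rate is
$$H(y)=\max_{\lambda\in\Lambda}\{r(\lambda)-y\cdot\lambda\},$$
where an infinite cost forces the corresponding rate to zero. The function $H$ is convex, and $0\le H\le r^*$. Jensen's inequality and weak duality give the familiar bounds
$$J^*\le J^D\le \nu\cdot c+tH(A^\top\nu)\qquad\text{for all }\nu\in\mathbb R^m_+. \tag{1}$$
The components of $\nu$ are the *bid prices* of the resources.

### 2.3. Curvature of the Revenue Function

For finite $y\ge0$, let $\lambda^y$ denote a maximizer in $H(y)$. The profit forgone by using $\lambda$ instead is
$$B_y(\lambda)=H(y)-r(\lambda)+y\cdot\lambda\ \ge 0 .$$
For $\delta\in[0,1]^n$, write $(1-\delta)\lambda$ for the vector with components $(1-\delta_j)\lambda_j$. Given $\beta>0$, let $\omega(\beta)\ge0$ be the smallest number such that
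$$B_y\big((1-\delta)\lambda^y\big)\le\beta\sum_j\lambda^y_j\delta_j^2+\omega(\beta) \tag{2}$$
for all $y$, all maximizers $\lambda^y$ and all $\delta$. We call demand *$\beta$-smooth* if $\omega(\beta)=0$. This means that selling somewhat less than the best quantity has only a second-order cost. The condition concerns demand alone. Taking $y=0$ and $\delta=(1,\dots,1)$ shows that $\beta$-smooth demand satisfies $r^*t\le\beta T$.

Section 4 uses two related conditions. Let
$$K(\lambda\|\lambda')=\sum_j\big[\lambda_j\log(\lambda_j/\lambda'_j)-\lambda_j+\lambda'_j\big],$$
with the usual conventions at zero. For given $y$ and $\lambda^y$, and positive constants $\theta_+$ and $\theta_-$, the conditions are as follows.

**(U)** Every $\lambda$ with $0\le\lambda_j\le\lambda_j^y e^{y_j/\theta_+}$ for all $j$ lies in $\Lambda$ and satisfies $B_y(\lambda)\le\theta_+K(\lambda\|\lambda^y)$.

**(L)** Every $\lambda\in\Lambda$ satisfies $B_y(\lambda)\ge\theta_-K(\lambda\|\lambda^y)$.

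Since $(1-\delta)\log(1-\delta)+\delta\le\delta^2$, demand that satisfies (U) at every $y$ and $\lambda^y$ is $\theta_+$-smooth.

**PROPOSITION 1.** *With nonnegative prices, the following hold at every $y$.*

*(a) Linear demand $b(1-p/\bar p)^+$ satisfies (U) with $\theta_+=\bar p$.*

*(b) Exponential demand $be^{-\alpha p}$ satisfies (U) and (L) with $\theta_+=\theta_-=1/\alpha$.*

*(c) Logit demand $\lambda_j=be^{u_j-\alpha_jp_j}/(1+\sum_ke^{u_k-\alpha_kp_k})$ satisfies (U) and (L) with $\theta_+=(1+\sum_je^{u_j})^2/\min_j\alpha_j$ and $\theta_-=1/\max_j\alpha_j$.*

Both $B_y$ and $K$ add across independent markets. For any number of such markets we may therefore take the largest $\theta_+$ and, if every market satisfies (L), the smallest $\theta_-$.

## 3. A Heuristic and a Uniform Bound

### 3.1. Soft Bid Prices

With stock $x$ and remaining time $\tau$, re-solving chooses bid prices that minimize $\nu\cdot x+\tau H(A^\top\nu)$. The minimizer can be nonunique or unstable. We instead give weight to every bid-price vector. Fix $\beta>0$, and define
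$$Z(x,\tau)=\prod_{i=1}^m\frac{c_i}{\beta}\int_{\mathbb R^m_+}\exp\Big(-\frac{\nu\cdot x+\tau H(A^\top\nu)}{\beta}\Big)d\nu,\qquad V(x,\tau)=-\beta\log Z(x,\tau). \tag{3}$$
Because $H$ is bounded, $Z(x,\tau)$ is finite exactly when $x>0$. We use $V$ in place of the unknown value function.

**Soft Bid-Price (SB) Heuristic.** In state $(x,\tau)$, charge product $j$ the opportunity cost
$$\Delta_j=V(x,\tau)-V(x-a_j,\tau)\in[0,\infty],$$
and choose rates that attain $H(\Delta)$.

The cost is infinite unless $x-a_j>0$, so the heuristic is feasible. Let $J^{SB}$ denote its expected revenue.

**THEOREM 1.** *For every network, every stationary demand model of §2.1 and every $\beta>0$,*
$$J^D-J^{SB}\le66\,\beta m\Big[1+\log\Big(1+\frac{r^*t}{\beta m}\Big)\Big]+65\,t\,\omega(\beta). \tag{4}$$
*In particular, if demand is $\beta$-smooth, then*
$$J^*-J^{SB}\le J^D-J^{SB}\le66\,\beta m\,[1+\log(1+T/m)]. \tag{5}$$

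### 3.2. Three Lemmas

For $x>0$, let $\nu$ be a random vector with density proportional to the integrand in (3), and let $Y=A^\top\nu$. Directly from (3),
$$\frac{\partial V}{\partial\tau}=EH(Y),\qquad \Delta_j=\beta\log Ee^{Y_j/\beta}. \tag{6}$$
The true value function satisfies the Hamilton–Jacobi equation, in which the time derivative equals $H$ evaluated at the opportunity costs. Our task is therefore to bound the error $EH(Y)-H(\Delta)$.

The density of $\nu$ is log-concave. Linear images of such densities are log-concave (Prékopa 1973), so each $Y_j$ has a log-concave density. We need two facts about these densities. The first is known (Fradelizi 1997, Bobkov and Madiman 2011), and the second is a standard type of moment estimate. Both are proved in the appendix.

**LEMMA 1.** *Let $\nu$ have density proportional to $e^{-\phi}$ on $\mathbb R_+^m$, with $\phi$ convex. Then $E\phi(\nu)\le\phi(E\nu)+m$.*

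**LEMMA 2.** *Let $X$ have a log-concave density on $\mathbb R$ and mean zero. If $d=EX^+\le1/4$, then $Ee^X\le1+12d^2$.*

The next lemma carries the main idea. An uncertain bid price causes an error in the Hamilton–Jacobi equation. But it would also let a firm that observed the bid price raise its profit by selling less when that price is high. Smoothness makes this gain at least a constant fraction of the error.

**LEMMA 3.** *Let $Y$ be a random vector in $\mathbb R^n_+$ whose components are constant or have log-concave densities. Let $\Delta_j=\beta\log Ee^{Y_j/\beta}$. Then*
$$EH(Y)-H(\Delta)\le65\,\big[EH(Y)-H(EY)+\omega(\beta)\big].$$

**PROOF.** Write $y=EY$, $\lambda=\lambda^y$, $\omega=\omega(\beta)$ and $G=EH(Y)-H(y)$. Set
$$d_j=\frac{E(Y_j-y_j)^+}{\beta},\qquad q_j=\min\{d_j,1/4\},\qquad Q=\beta\sum_j\lambda_jq_j^2 .$$

First we bound $H(\Delta)$ from below. Start from $\lambda$ and close every product with $d_j>1/4$. By (2), this lowers the profit rate at costs $y$ by at most $\omega+\beta\sum_{j:d_j>1/4}\lambda_j$. For each remaining product, Lemma 2 applied to $(Y_j-y_j)/\beta$ gives $\Delta_j\le y_j+12\beta d_j^2$. In particular, its cost is finite. Since $16q_j^2=1$ for the closed products,
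$$H(\Delta)\ge H(y)-\omega-16Q. \tag{7}$$

Next we bound $G$ from below. Let $\delta_j=(q_j/2)\mathbf 1\{Y_j>y_j\}$. The rates $(1-\delta)\lambda$ are allowable, so (2) gives
$$H(Y)\ge H(y)-\beta\sum_j\lambda_j\delta_j^2-\omega-\sum_j(Y_j-y_j)(1-\delta_j)\lambda_j .$$
Now take expectations. We have $E(Y_j-y_j)=0$, $E[\delta_j(Y_j-y_j)]=\beta q_jd_j/2\ge\beta q_j^2/2$ and $E\delta_j^2\le q_j^2/4$. Therefore
$$G\ge Q/4-\omega. \tag{8}$$
By (7) and (8), $EH(Y)-H(\Delta)\le G+\omega+16Q\le65(G+\omega)$. $\square$

### 3.3. Proof of Theorem 1

*The error in each state.* Apply Lemma 1 with $\phi(\nu)=[\nu\cdot x+\tau H(A^\top\nu)]/\beta$. The linear term cancels, leaving
$$EH(Y)-H(EY)\le\beta m/\tau. \tag{9}$$
Lemma 3 and the bounds $0\le H\le r^*$ now show that, in every state with $x>0$,
$$\frac{\partial V}{\partial\tau}-H(\Delta)\le\min\Big\{r^*,\frac{65\beta m}{\tau}\Big\}+65\,\omega(\beta). \tag{10}$$

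*Accumulating the error.* The heuristic visits finitely many stock levels, all positive, and its rates are bounded. Dynkin's formula for $V(x_s,t-s)$ gives
$$V(c,t)-EV(x_t,0)=E\int_0^t\Big(\frac{\partial V}{\partial\tau}+\lambda_s\cdot\Delta\Big)ds .$$
Under the heuristic, $\lambda_s\cdot\Delta=r(\lambda_s)-H(\Delta)$. Also, $V(x,0)=\beta\sum_i\log(x_i/c_i)\le0$ for $0<x\le c$. Integrating (10), we obtain
$$V(c,t)-J^{SB}\le65\beta m\Big[1+\log\Big(1+\frac{r^*t}{\beta m}\Big)\Big]+65\,t\,\omega(\beta). \tag{11}$$

*The initial value.* Let $D=J^D/\beta$. By (1) and $H\ge0$, we have $\nu\cdot c+tH(A^\top\nu)\ge\max\{J^D,\nu\cdot c\}$. Integrating over the level sets of $\nu\cdot c/\beta$,
$$Z(c,t)\le\int_0^\infty e^{-\max\{D,v\}}\frac{v^{m-1}}{(m-1)!}\,dv=e^{-D}\sum_{k=0}^m\frac{D^k}{k!}. \tag{12}$$
For $0<z\le1$, the sum is at most $z^{-m}e^{zD}$. The choice $z=m/(m+D)$ bounds it by $e^m(1+D/m)^m$. Since $J^D\le r^*t$,
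$$J^D-V(c,t)\le\beta m\Big[1+\log\Big(1+\frac{r^*t}{\beta m}\Big)\Big]. \tag{13}$$
Adding (11) and (13) proves (4). For $\beta$-smooth demand, $r^*t\le\beta T$, which gives (5). $\square$

**REMARK.** Inequality (4) also covers demand with kinks. Suppose prices never exceed $\bar p$ and the firm may turn buyers away. The left side of (2) is then at most $\bar p\sum_j\lambda_j^y\delta_j$, so $t\omega(\beta)\le\bar p^2T/(4\beta)$. For $T\ge m$, optimizing over $\beta$ gives a loss of $O\big(\bar p\sqrt{mT\log(2+T/m)}\big)$.

### 3.4. Tightness and Computation

**PROPOSITION 2.** *For all integers $m,k\ge1$, there is a $\beta$-smooth instance with $m$ resources and $T=e^2mk$ in which $J^D-J^*\ge\beta m(\frac12\log k+0.45)$.*

**PROOF.** Measure money in units of $\beta$. Take $m$ unrelated products, each with $k$ items, unit horizon and demand $e^2k\,e^{-p}$. Each has deterministic revenue $2k$. By equation (9) of Gallego and van Ryzin (1994), each has optimal revenue
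$$\log\sum_{i=0}^k\frac{(ek)^i}{i!}=2k+\log\sum_{i=0}^k\frac{e^{-k}k^i}{i!}\,e^{i-k}.$$
Each Poisson probability is at most $(2\pi k)^{-1/2}$, and the factors $e^{i-k}$ sum to less than $e/(e-1)$. Finally, $\frac12\log(2\pi)-\log(e/(e-1))>0.45$. $\square$

The heuristic requires only integrals of log-concave functions, so it avoids the exponentially large state space of dynamic programming.

**PROPOSITION 3.** *Suppose demand is stationary and $\beta$-smooth, and a routine returns $H(y)$ and a maximizer. The heuristic has a randomized implementation whose loss exceeds the bound in (5) by at most $\beta$. Its expected number of routine calls and arithmetic operations is polynomial in $m$, $n$ and $T$.*

## 4. The Time-Varying Case

Divide the horizon into finitely many seasons, each with its own demand model as in §2.1. Write $\Lambda_s$, $r_s$, $H_s$ and $B_{y,s}$ for the data at time $s$, and let $T=\int_0^t\max_{\lambda\in\Lambda_s}\sum_j\lambda_j\,ds$. The number of seasons will not enter any bound.

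The deterministic problem maximizes $\int_0^tr_s(\lambda_s)ds$ subject to $A\int_0^t\lambda_sds\le c$. Since $c>0$, it has a multiplier $\mu\ge0$. Put $y=A^\top\mu$. There is an optimal solution $\lambda^0_s$ that is constant in each season and attains $H_s(y)$. Its sales vector $S=\int_0^t\lambda^0_sds$ satisfies $AS\le c$ and $\mu\cdot(c-AS)=0$. In this section, (U) and (L) are required only at this $y$ and these rates, in each season.

### 4.1. A Static Formula for the Optimal Loss

Let $M$ be a vector of independent Poisson variables with means $S_j$. It is the demand that the deterministic prices would generate if stock were ignored. Define
$$\Phi(\theta)=-\theta\log E\Big[\mathbf 1\{AM\le c\}\,e^{-\mu\cdot(c-AM)/\theta}\Big]. \tag{14}$$
The expectation is nondecreasing in $\theta$, so $\Phi(\theta)/\theta$ is nonincreasing.

**THEOREM 2.** *For every network, condition (U) implies $J^D-J^*\le\Phi(\theta_+)$, and condition (L) implies $J^D-J^*\ge\Phi(\theta_-)$. If both hold, with $\theta_-\le\theta_+$, then*
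$$\Phi(\theta_-)\le J^D-J^*\le\frac{\theta_+}{\theta_-}\,\Phi(\theta_-).$$

**PROOF.** We have $J^D=\mu\cdot c+\int_0^tH_s(y)ds$ and $EN_t=E\int_0^t\lambda_sds$. Hence every policy satisfies
$$J^D-J_u=E\Big[\int_0^tB_{y,s}(\lambda_s)\,ds+\mu\cdot x_t\Big]. \tag{15}$$

Fix $\theta$. Let $M^s$ have independent Poisson components with mean vector $\int_s^t\lambda^0_vdv$, and put
$$g(x,s)=E\big[\mathbf 1\{AM^s\le x\}\,e^{-\mu\cdot(x-AM^s)/\theta}\big].$$
This is positive for $x\ge0$ and zero otherwise. For $x\ge0$, let
$$W(x,s)=-\theta\log g(x,s),\qquad \rho_j=\frac{g(x-a_j,s)}{g(x,s)},\qquad \hat\lambda_{s,j}=\lambda^0_{s,j}\,\rho_j .$$
Then $W(c,0)=\Phi(\theta)$ and $W(x,t)=\mu\cdot x$. The Kolmogorov backward equation for $g$ gives $\partial W/\partial s=\theta\sum_j\lambda^0_{s,j}(\rho_j-1)$.

Consider a policy for which $K(\lambda_s\|\lambda^0_s)$ is finite. It has $\lambda_{s,j}=0$ whenever $\rho_j=0$. The drift of $W(x_s,s)$ is
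$$\theta\sum_j\big[\lambda^0_{s,j}(\rho_j-1)-\lambda_{s,j}\log\rho_j\big]=\theta K(\lambda_s\|\hat\lambda_s)-\theta K(\lambda_s\|\lambda^0_s).$$
By Dynkin's formula,
$$E\Big[\theta\int_0^tK(\lambda_s\|\lambda_s^0)\,ds+\mu\cdot x_t\Big]=\Phi(\theta)+\theta E\int_0^tK(\lambda_s\|\hat\lambda_s)\,ds. \tag{16}$$

Under (L), every policy has finite $K(\lambda_s\|\lambda_s^0)$. Take $\theta=\theta_-$. Since $K\ge0$, (15) and (16) show that its loss is at least $\Phi(\theta_-)$.

Under (U), take $\theta=\theta_+$ and use the rates $\hat\lambda_s$. The event $AM^s\le x-a_j$ implies $AM^s\le x$, so $\rho_j\le e^{y_j/\theta}$. The rates are therefore allowable, and they vanish for products that do not fit. The last term of (16) is zero, so (15) and (U) bound the loss by $\Phi(\theta_+)$. The final claim follows from the monotonicity of $\Phi(\theta)/\theta$. $\square$

**REMARK.** Let $P(\varepsilon)=\Pr\{AM\le c,\ \mu\cdot(c-AM)\le\varepsilon\}$. Then
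$$e^{-\varepsilon/\theta}P(\varepsilon)\le e^{-\Phi(\theta)/\theta}\le P(\varepsilon)+e^{-\varepsilon/\theta}.$$
Taking $\varepsilon=\Phi(\theta)+\theta\log2$ in the second inequality yields the form stated in §1:
$$\Phi(\theta)\le\min_{\varepsilon\ge0}\{\varepsilon+\theta\log(1/P(\varepsilon))\}\le2\Phi(\theta)+2\theta\log2 .$$
Permuting the seasons changes neither $J^D$ nor $\Phi$. Under (U) and (L), the optimal loss is therefore the same, within the factor $\theta_+/\theta_-$, whether the most valuable customers come early or late.

### 4.2. The Uniform Bound

**THEOREM 3.** *Under (U), for every network and any number of seasons,*
$$J^D-J^*\le66\,\theta_+m\,[1+\log(1+T/m)].$$

**PROOF.** Write $\theta=\theta_+$ and $w_j=S_je^{y_j/\theta}$. By (U), $\sum_jw_j\le T$. Form an auxiliary stationary problem on the same resources with unit horizon. It keeps the products with $S_j>0$ and gives them the independent demands $w_je^{1-p_j/\theta}$.

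In this problem, the marginal revenue of product $j$ at rate $S_j$ is $\theta\log(w_j/S_j)=y_j$. Hence $S$ solves its deterministic version, with multiplier $\mu$, and it has the same function $\Phi$ as the original problem. By Proposition 1(b) and Theorem 2, its optimal loss is exactly $\Phi(\theta)$.

The auxiliary demand is $\theta$-smooth, with maximal revenue rate $\theta\sum_jw_j\le\theta T$. Thus (4) bounds $\Phi(\theta)$ by the stated quantity. Theorem 2, applied to the original problem, completes the proof. $\square$

### 4.3. Evaluating the Formula

The order $m\log(T/m)$ is not confined to the disconnected networks of Proposition 2.

**PROPOSITION 4.** *Suppose (L) holds, and let $\theta\ge\max\{\theta_-,y_1,\dots,y_n\}$. Let $\Sigma$ be the covariance matrix of the vector with components $\mu_i(AM)_i/\theta$. Then*
$$J^D-J^*\ge\theta_-\big[\tfrac12\log\det(I+\Sigma)-2m\big].$$
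*Suppose also that each product uses one unit of each of at most $L$ resources, that every $c_i\ge k$, and that every $\mu_i\ge\eta\theta>0$. Then $\log\det(I+\Sigma)\ge(m/L)\log(1+\eta^2kL)$.*

For fixed $L$ and $\eta$ and large $k$, every such network loses at least a constant times $\theta_-m\log k$.

When there are as many constraints as sales, Theorem 3 says little, but Theorem 2 still finds the right order. Consider a shop that will make one item on each of $m$ days and takes all orders in advance. Product $j$ is an item due on day $j$, so the sales of products $1,\dots,i$ cannot exceed $i$.

**PROPOSITION 5.** *In this network, with unit horizon and demands $\exp\big(1+\frac{m-j+1}{m}-p_j\big)$, we have $T=\Theta(m)$ and $J^D-J^*=\Theta(T^{1/3})$ as $m\to\infty$.*

The proof reduces to a random walk above a wall with a penalty on its area, for which this scaling is well known (Hryniv and Velenik 2004). Kim and Randhawa (2018) found the same exponent in the pricing of queues.

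## 5. Extensions

### 5.1. Flexible Capacity

With upgrades or cross-trained staff, feasibility may involve many more constraints than there are kinds of consumption. Suppose that total consumption $AN_t$ must lie in a compact convex set $\mathcal C\subset\mathbb R^m_+$. Assume that $\mathcal C$ has nonempty interior and contains every nonnegative vector below one of its points. Define $J^D$ with the constraint $tA\lambda\in\mathcal C$.

**THEOREM 4.** *For stationary demand and every such $\mathcal C$, there is a policy whose loss satisfies (4). The bound depends on the dimension $m$, and not on the number of constraints defining $\mathcal C$.*

**PROOF.** Let $\sigma(\nu)=\max_{z\in\mathcal C}\nu\cdot z$, and take the consumption $z$ so far as the state. In (3), replace $\nu\cdot x$ by $\sigma(\nu)-\nu\cdot z$, and normalize so that $Z=1$ when $z=0$ and $\tau=0$. The integral is finite exactly when $\sigma(\nu)>\nu\cdot z$ for all nonzero $\nu\ge0$. This implies $z\in\mathcal C$, so the heuristic remains feasible.

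The density is still log-concave, (6) is unchanged, and $V\le0$ at $\tau=0$. Inequality (9) holds because $E\sigma(\nu)\ge\sigma(E\nu)$. Inequality (12) holds because $J^D\le\sigma(\nu)+tH(A^\top\nu)$ and the volume of $\{\nu\ge0:\sigma(\nu)\le v\}$ is proportional to $v^m$. The rest of §3.3 applies unchanged. $\square$

### 5.2. Online Linear Programming

Now $T$ independent requests $(a,v)$ arrive in sequence from a known distribution. Here $a\in\mathbb R^m_+$ is a consumption vector and $v\ge0$ is a reward. The firm sees each request and must accept or reject it at once. Let $J^D$ be the optimal value when the stock constraints need only hold in expectation. It is at least the expected hindsight optimum.

We place no condition on the distribution of $a$. We assume only that
$$\Pr\{v>y+z\mid a\}\le e^{-z/\beta}\Pr\{v>y\mid a\}\qquad\text{for all }y,z\ge0. \tag{17}$$
This holds, for example, if $v$ given $a$ is supported on an interval $[0,\bar v(a)]$ and has density at least $1/\beta$ there.

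Define $V$ by (3) with $h(\nu)=E(v-\nu\cdot a)^+$ in place of $H(A^\top\nu)$. When $k$ further requests are still to come, accept the current one if
$$v>\Delta(a)=V(x,k)-V(x-a,k).$$

**THEOREM 5.** *Under (17), for every stock vector $c>0$, this policy earns at least $J^D-67\beta m[1+\log(1+T/m)]$ in expectation.*

**PROOF.** Fix $a$. Regard the acceptance probability $q\in[0,1]$ as the rate of a single product whose revenue $r_a(q)$ is the expected reward from the best fraction $q$ of requests. Its profit function is $H_a(y)=E[(v-y)^+\mid a]$.

A maximizer $q$ at cost $y$ satisfies $q\ge\Pr\{v>y\mid a\}$. By (17), the reward at upper quantile $q'\le q$ is at most $y+\beta\log(q/q')$. Lowering $q$ to $(1-\delta)q$ therefore costs at most
$$\beta\int_{(1-\delta)q}^q\log(q/q')\,dq'\le\beta q\delta^2 .$$
So this product is $\beta$-smooth.

Let $\nu$ have the density associated with the state $(x,k)$. Apply Lemma 3 to $Y=\nu\cdot a$, average over $a$, and use Lemma 1:
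$$Eh(\nu)-E(v-\Delta(a))^+\le65\,[Eh(\nu)-h(E\nu)]\le65\beta m/k .$$
The left side is also at most $Ev$, and $Ev\le\beta$ by (17). By Jensen's inequality,
$$V(x,k+1)-V(x,k)=-\beta\log Ee^{-h(\nu)/\beta}\le Eh(\nu).$$

In one period, the accumulated reward plus $V$ changes by
$$(v-\Delta(a))^+-[V(x,k+1)-V(x,k)].$$
Its expected decrease is thus at most $\min\{\beta,65\beta m/k\}$. Summed over $k=0,\dots,T-1$, this is at most $\beta+65\beta m[1+\log(1+T/m)]$. The final value of $V$ is nonpositive, and (13) holds with $\beta T$ in place of $r^*t$. Adding these bounds proves the claim. $\square$

## 6. Conclusions

For known, smooth demand, the interaction of resources does not raise the worst-case order of the cost of uncertainty. A firm need lose only a logarithmic amount per resource, however many products it sells and however degenerate its deterministic problem is. With stationary demand, it can achieve this in polynomial time by averaging over bid prices.

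The exponential model solved by Gallego and van Ryzin is also more general than it appears. Under two-sided curvature bounds, every network has the same optimal loss, within a constant factor, as a stationary exponential model with the same deterministic sales and shadow prices.

Three questions remain. The best leading constant in (5) lies between $1/2$ and $66$. We do not know whether the bound of Theorem 3 can be attained in polynomial time. It would also be useful to know how much of this uniformity survives when demand must be learned.

## Appendix

**PROOF OF PROPOSITION 1.** In each case the maximizer is unique, and marginal revenue equals $y_j$ wherever $\lambda^y_j>0$. In these coordinates, $B_y$ and $K(\cdot\|\lambda^y)$ both vanish to first order at $\lambda^y$. It suffices to compare their Hessians, $-\nabla^2r$ and $\operatorname{diag}(1/\lambda_j)$, and to check that the box in (U) lies in $\Lambda$.

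(a) Here $\lambda^y=(b/2)(1-y/\bar p)^+$, so $\lambda^ye^{y/\bar p}\le b/2$. On $(0,b/2]$ we have $-r''=2\bar p/b\le\bar p/\lambda$. If $\lambda^y=0$, the box is a single point.

(b) Here $-r''=1/(\alpha\lambda)$ and $\lambda^ye^{\alpha y}=b/e$.

(c) By scaling, take $b=1$. Let $U=\sum_je^{u_j}$ and $\lambda_0=1-\sum_j\lambda_j$. Then
$$\Lambda=\{\lambda:0\le\lambda_j\le e^{u_j}\lambda_0\},\qquad r(\lambda)=\sum_j\frac{\lambda_j}{\alpha_j}\Big(u_j-\log\frac{\lambda_j}{\lambda_0}\Big),$$
and $\lambda_0\ge1/(1+U)$ on $\Lambda$. For a direction $v$ with $\bar v=\sum_jv_j$,
$$-v^\top\nabla^2r\,v=\sum_j\frac{\lambda_j}{\alpha_j}\Big(\frac{v_j}{\lambda_j}+\frac{\bar v}{\lambda_0}\Big)^2 .$$
Without the factors $1/\alpha_j$, this sum equals $\sum_jv_j^2/\lambda_j+\bar v^2(1+\lambda_0)/\lambda_0^2$. Since $\bar v^2\le(1-\lambda_0)\sum_jv_j^2/\lambda_j$, it lies between $\sum_jv_j^2/\lambda_j$ and $\lambda_0^{-2}\sum_jv_j^2/\lambda_j$. This gives both Hessian bounds.

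The first-order condition over the open simplex is $p_j=y_j+1/\alpha_j+\sum_k\lambda_k/(\alpha_k\lambda_0)$. These prices are positive, so they determine $\lambda^y$, and
$$\lambda^y_je^{\alpha_jy_j}\le\lambda_0^ye^{u_j-1}.$$
Let $\eta=(1+U)^{-2}$. Then $e^{y_j/\theta_+}\le e^{\eta\alpha_jy_j}\le1+\eta e^{\alpha_jy_j}$. Any $\lambda$ in the box therefore has $\lambda_0\ge\lambda_0^y(1-\eta U/e)\ge\lambda^y_0/e$. It also has $\lambda_j\le\lambda_0^ye^{u_j-1}\le e^{u_j}\lambda_0$, so it lies in $\Lambda$. $\square$

**PROOF OF LEMMA 1.** Let $\bar\nu=E\nu$ and $0<\varepsilon<1$. The map $\nu\mapsto(1-\varepsilon)\nu+\varepsilon\bar\nu$ sends the orthant into itself. By a change of variables and convexity,
$$\int e^{-\phi}\ge(1-\varepsilon)^m\int e^{-(1-\varepsilon)\phi(\nu)-\varepsilon\phi(\bar\nu)}d\nu .$$
Divide by the left side and apply Jensen's inequality to get $\varepsilon[E\phi(\nu)-\phi(\bar\nu)]\le-m\log(1-\varepsilon)$. Now divide by $\varepsilon$ and let $\varepsilon\to0$. $\square$

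**PROOF OF LEMMA 2.** A log-concave density puts mass at least $1/e$ on each side of its mean (Grünbaum's inequality; see Lovász and Vempala 2007). Thus $p=\Pr\{X>0\}$ lies in $[1/e,1-1/e]$.

Given $X>0$, the variable $X$ has mean $d/p<1$ and a log-concave survival function. That function crosses the survival function of the exponential distribution with the same mean at most once, from above. Hence the exponential distribution gives at least as large an expectation to every convex function, and
$$E[e^X-1-X;\,X>0]\le p\,\frac{(d/p)^2}{1-d/p}=\frac{d^2}{p-d}\le9d^2 .$$
The same comparison for $-X$, using $EX^-=d$, gives
$$E[e^X-1-X;\,X<0]\le E[X^2/2;\,X<0]\le\frac{d^2}{1-p}\le3d^2 .$$
Add the two bounds and use $EX=0$. $\square$

**PROOF OF PROPOSITION 3.** Substituting $w_i=\nu_ix_i/\beta$ in (3) gives
$$V(x,\tau)=\beta\sum_i\log\frac{x_i}{c_i}-\beta\log\int_{\mathbb R^m_+}e^{-\psi(w)}dw,$$
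where $\psi$ is convex and $\sum_iw_i\le\psi(w)\le\sum_iw_i+T$. The second term of $V$ therefore lies in $[0,\beta T]$. For $z\ge1$, the set $\{\psi\le\min\psi+z\}$ lies in $\{\sum_iw_i\le T+z\}$. By convexity, it contains a cube of side $1/(1+m+T)$. These bounds do not involve $A$ or $x$.

Lovász and Vempala (2006) estimate the integral of a log-concave function, given by an evaluation oracle, within a factor $1\pm\varepsilon$ and with failure probability $\gamma$. Their running time is polynomial in the dimension, $1/\varepsilon$, $\log(1/\gamma)$ and such level-set bounds. We use their algorithm and clip each estimate of the second term to $[0,\beta T]$. Products for which $x-a_j>0$ fails are closed without any estimation.

Recompute the estimates after each sale and every $\varepsilon\beta/r^*$ time units. By (6), $|\partial\Delta_j/\partial\tau|\le r^*$. Unless an estimate fails, all finite costs are then accurate to $O(\varepsilon\beta)$ at all times. In any case they are accurate to $O(\beta(T+1))$.

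An error of at most $\eta$ in each cost lowers $r(\lambda)-\lambda\cdot\Delta$ by at most $2\eta T/t$. The expected number of integrals is $O(n(1+T+T/\varepsilon))$. By a union bound, inverse polynomial choices of $\varepsilon$ and $\gamma$ add at most $\beta$ to (11). $\square$

**PROOF OF PROPOSITION 4.** We use the Fourier method of Esseen (1966). For real $z$,
$$e^{-|z|}\le\frac{6(z-\sin z)}{z^3}=\frac32\int_{-1}^1(1-|w|)^2e^{\mathrm iwz}dw .$$
Indeed, the middle expression is at least $1-z^2/20\ge1-|z|/5\ge e^{-|z|}$ for $|z|\le4$, and at least $4/z^2\ge e^{-|z|}$ otherwise.

Let $X_i=\mu_i(AM-c)_i/\theta$, and let $d_j$ be the vector with components $\mu_ia_{ij}/\theta$. Then $\|d_j\|_1=y_j/\theta\le1$ and $\Sigma=\sum_jS_jd_jd_j^\top$. For $w\in[-1,1]^m$,
$$|Ee^{\mathrm iw\cdot X}|=\exp\Big(-\sum_jS_j\big(1-\cos(w\cdot d_j)\big)\Big)\le e^{-w^\top\Sigma w/3}.$$
Since also $(1-|w_i|)^2\le e^{-w_i^2/3}$,
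$$e^{-\Phi(\theta)/\theta}\le Ee^{-\|X\|_1}\le\Big(\frac32\Big)^m\int_{\mathbb R^m}e^{-w^\top(I+\Sigma)w/3}dw\le\frac{e^{2m}}{\sqrt{\det(I+\Sigma)}}.$$
Theorem 2 and $\Phi(\theta_-)\ge(\theta_-/\theta)\Phi(\theta)$ give the first claim.

For the second, complementary slackness gives $(AS)_i=c_i$, so $\Sigma_{ii}\ge\eta^2k$. Let $R$ be the correlation matrix of $AM$. Then $\det(I+\Sigma)\ge\det(I+\eta^2kR)$. By Cauchy–Schwarz, $\sum_jS_j(w\cdot a_j)^2\le L\sum_i(AS)_iw_i^2$. So the eigenvalues of $R$ lie in $[0,L]$, and they sum to $m$. Concavity of the logarithm completes the proof. $\square$

**PROOF OF PROPOSITION 5.** The optimality conditions hold with $S_j=1$ and $\mu_i=1/m$. By Theorem 2 with $\theta_\pm=1$,
$$e^{-(J^D-J^*)}=E\Big[\mathbf 1\{X_1,\dots,X_m\ge0\}\exp\Big(-\frac1m\sum_{i=1}^mX_i\Big)\Big],$$
where $X_i=i-M_1-\dots-M_i$ is a random walk whose steps have mean zero and variance one. Let $h=\lceil m^{1/3}\rceil$. Below, $\kappa$ and $\kappa'$ are positive absolute constants supplied by Donsker's theorem for large $m$.

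With probability $e^{-h}$, the first $h$ steps all equal one. From any point of $[h/2,3h/2]$, the walk stays in $[0,2h]$ for $h^2$ steps and ends in $[h/2,3h/2]$ with probability at least $\kappa$. At most $h$ such blocks cover the remaining steps. The expectation is thus at least $e^{-h}\kappa^he^{-2h}$.

Conversely, split the walk into $\lfloor m/h^2\rfloor\ge h/2$ blocks of $h^2$ steps. In each block, consider the event that $\sum|X_i-b|\ge h^3$ for every real $b$. These events depend only on the increments within their blocks, so they are independent, and each has probability at least $\kappa'$. Each one that occurs contributes at least one to $\sum_i|X_i|/m$. The expectation is thus at most $(1-\kappa'(1-1/e))^{h/2}$. Taking logarithms gives both bounds. $\square$
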